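# The Exponent One-Half in Monte-Carlo Quadrature: First-Order Sobolev Classes with $2\le p<\infty$ and Arbitrary Measures

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\mu$ be a probability measure on a set $A$, and suppose that $I(f)=\int_A f\,d\mu$ is to be estimated from $N$ values of $f$. Independent random points give an error of order $N^{-1/2}$. For a $k$-dimensional cube and a continuously differentiable integrand, Haber [1] took one random point from each of $N$ congruent subcubes. He obtained an error asymptotically proportional to $(\int|\nabla f|^2)^{1/2}N^{-1/2-1/k}$, and he asked why the Monte-Carlo exponent should simply be added to a second exponent that has nothing to do with randomness.

On a cube of fixed dimension this order cannot be improved (see [2], [3]). The proof hides random signs on many disjoint bump functions. It depends on the shape of the region, and it can lose unbounded factors as the dimension grows. For Lipschitz integrands and Gaussian measures, for instance, it left a logarithmic gap in [4]. Upper bounds are known much more generally, through control variates [5] and importance sampling [6]. They are not always of the best order: for mixed smoothness one can beat $N^{-1/2}$ times the error of approximation [7].

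In this paper we show that, for integrands restricted by an integral of their first derivatives, the addition of exponents holds for every region, measure and dimension. Let $A$ be any open set in $\mathbb R^k$, let $\mu$ be any Borel probability measure on it, and let $\nu$ be any $\sigma$-finite Borel measure. For $2\le p<\infty$, let $B$ be the class of $\mu$-integrable $C^1$ functions with $\int|\nabla f|^p\,d\nu\le1$. Write $e_N$ for the least worst-case root-mean-square error on $B$ among all randomized methods using $N$ values, including adaptive and nonlinear ones. Write

$$d_n=\inf_{\dim V\le n}\ \sup_{f\in B}\ \inf_{v\in V}\int_A|f-v|\,d\mu$$

for the Kolmogorov width of $B$ in $L^1(\mu)$. We prove that, with absolute constants $c,C>0$,

$$c\,p^{-1/2}\,d_{6N}\ \le\ N^{1/2}e_N\ \le\ C\,p^{1/2}\,d_{\lfloor N/4500\rfloor}\qquad(N\ge4500).\tag{1}$$

The lower bound holds for every $N\ge1$, even if each evaluation also supplies all $k$ partial derivatives. The inequalities (1) extend to fractional Sobolev classes with the same range of $p$, to energies on graphs, and to Dirichlet forms.

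For $p=2$, the case of the integral in Haber's formula, we find the best constants. Let $\delta_n^2$ be the least worst-case second moment left by $n$ control variates together with importance sampling, as defined in (3) below. For each $\epsilon>0$ there is an integer $C$, depending on $\epsilon$ alone, such that

$$(1-\epsilon)\,2^{-1/2}\,\delta_{CN}\ \le\ N^{1/2}e_N\ \le\ (1+\epsilon)\,\delta_{\lfloor N/C\rfloor}\qquad(N\ge C).\tag{2}$$

Neither $2^{-1/2}$ nor $1$ can be improved. Our method also gives the order of $e_N$ for the $L^2$ Sobolev classes of each integer order on the cube, uniformly in $N$ and $k$.

The main contribution is the lower bound, and several of its ingredients have precedents. Averaging over random integrands goes back to Bakhvalov [2]. Gaussian measures were used for Monte-Carlo approximation by Heinrich [8], and for sharp minimax constants by Pinsker [9]. Products of functions replace bumps in the deterministic lower bounds of Vybíral [10] and of Hinrichs, Krieg, Novak and Vybíral [11]. Our Lemma 2 joins regularized forms of Lewis's change of density [12] and of the Kiefer–Wolfowitz theorem [13]. Lemma 3 is in the spirit of Maurey's factorization theorems [14]. We know of no earlier two-sided estimate of $e_N$ for these classes with arbitrary measures.

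**2. The Procedure.** From now on $(A,\mu)$ is any probability space, and $H$ is a linear space of real integrable functions with a seminorm $\|\cdot\|$. We set $B=\{f\in H:\|f\|\le1\}$ and define $d_n$ as above.

A *method* $Q$ evaluates $f$ at no more than $N$ points and returns a number. Each point, and the result, may depend measurably on the earlier data and on random choices. We put

$$e_N=\inf_Q\ \sup_{f\in B}\ \big(\mathbb E\,|I(f)-Q(f)|^2\big)^{1/2}.$$

If $A$ is open in $\mathbb R^k$ and $H\subset C^1(A)$, we define $e_N'\le e_N$ in the same way, allowing each evaluation to return $\nabla f(x)$ as well as $f(x)$. These quantities, and the widths, may be infinite.

For a positive function $w$ write $\|f\|_w^2=\int f^2/w\,d\mu$, and let $L_w$ be the corresponding Hilbert space. If $\int w\,d\mu\le1$, then $\|f\|_1\le\|f\|_w$ by the Cauchy–Schwarz inequality. Define

$$\delta_n=\inf_{w,V}\ \sup_{f\in B}\ \inf_{v\in V}\|f-v\|_w,\tag{3}$$

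where $w$ runs over the positive probability densities and $V$ over the subspaces of $L_w$ of dimension at most $n$. Thus $d_n\le\delta_n$.

We shall use the following result of Dolbeault and Chkifa [15, Theorem 1.1]. Given an $n$-dimensional subspace of $L^2$ of a probability space, and $l\ge n$, there is a randomized weighted least-squares fit from $l$ function values whose mean square error is at most $b((l+1)/n)$ times the squared distance to the subspace. Here

$$b(t)=1+t^{-1}(1-t^{-1/4})^{-7}\qquad(t>1),$$

which decreases to $1$. The points and weights do not depend on the function.

Given $w$ and $V$, apply this result to the measure $w\mu$, the function $f/w$ and the space $V/w$. Multiplying the fit by $w$ gives $\tilde f\in V$. Then draw $y_1,\dots,y_{N-l}$ independently from $w\mu$, and take

$$J=I(\tilde f)+\frac1{N-l}\sum_{i=1}^{N-l}\frac{f(y_i)-\tilde f(y_i)}{w(y_i)}.$$

Conditionally on $\tilde f$, this has mean $I(f)$ and variance at most $\|f-\tilde f\|_w^2/(N-l)$. We have therefore the following form of the usual control-variate estimate.

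**THEOREM 1.** *If $1\le n\le l<N$, then*

$$e_N^2\le\frac{b((l+1)/n)}{N-l}\,\delta_n^2 .$$

*The bound holds even if only linear, nonadaptive, unbiased methods are admitted.*

**3. Error Analysis.** Below, $|\cdot|$ is the Euclidean norm, and matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}X^TY$. The letters $\gamma,\gamma_1,\gamma_2,\dots$ denote independent standard normal variables. All projections are orthogonal.

*Definition.* $B$ is a "first-order class with constant $\kappa\ge1$" if $\|\cdot\|$ can be extended to vectors $F=(f_1,\dots,f_m)\in H^m$, for all $m$, so that:

(a) if $\Phi:\mathbb R^m\to\mathbb R^l$ is smooth and $L$-Lipschitz, with $\Phi(0)=0$, then $\Phi\circ F\in H^l$ and $\|\Phi\circ F\|\le L\|F\|$;

(b) $\|F\|^2\le\sum_j\|f_j\|^2$;

(c) $\mathbb E\,\|\sum_j\gamma_jf_j\|^2\le\kappa\|F\|^2$.

The class is "quadratic" if $\|f\|^2$ is a quadratic form and (a) holds with $\|F\|^2=\sum\|f_j\|^2$. In that case (b) and (c) hold with $\kappa=1$.

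For the class of Section 1, take

$$\|F\|^p=\int\Big(\sum_j|\nabla f_j|^2\Big)^{p/2}d\nu .$$

Then (a) is the chain rule, and (b) is Minkowski's inequality in $L^{p/2}$. A centered normal vector $X$ satisfies $(\mathbb E|X|^p)^{2/p}\le p\,\mathbb E|X|^2$, so (c) holds with $\kappa=p$. If $p=2$ the class is quadratic.

The same verification applies to $\|F\|^p=\iint|F(x)-F(y)|^p\,d\pi(x,y)$ for any $\sigma$-finite measure $\pi$. This covers fractional Sobolev classes and graphs. A term $\int|F|^pd\nu_0$ may be added in either case. The Dirichlet form of a symmetric Markov process is an increasing limit of such expressions with $p=2$, and so gives a quadratic class.

**THEOREM 2.** *For every first-order class with constant $\kappa$ and every $N\ge1$,*

$$e_N\ \ge\ \frac{\delta_{6N}}{140\,(\kappa N)^{1/2}}\ \ge\ \frac{d_{6N}}{140\,(\kappa N)^{1/2}}.$$

*This also holds for $e'_N$ when it is defined. For $N\ge4500$, with $C$ an absolute constant,*

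$$e_N\le C\,(\kappa/N)^{1/2}\,d_{\lfloor N/4500\rfloor}.$$

The proof uses three lemmas. Define $\omega(\alpha)\ge0$ by

$$\omega(\alpha)^2=\int_0^\infty\big(\mathbb P(\gamma^2>u)-\alpha\big)_+\,du .$$

Then $\omega(\alpha)\to1$ as $\alpha\to0$. Since $\mathbb P(|\gamma|>0.6)>1/2$, we also have $\omega(1/4)\ge0.3$. The first lemma does not require the class to be of first order.

**LEMMA 1.** *Let $z\mapsto f_z$ be a linear map from a Euclidean space into $H$, and let $s,\sigma>0$. Suppose that $\mathbb P(\|f_z\|>s)\le\alpha$ for standard normal $z$. Suppose also that for any $x_1,\dots,x_N\in A$ there is a vector $h$ with*

$$|h|\le1,\qquad f_h\ge0,\qquad f_h(x_1)=\dots=f_h(x_N)=0,\qquad I(f_h)\ge\sigma .$$

*Then $e_N\ge\omega(\alpha)\sigma/s$. The same holds for $e'_N$ when it is defined.*

*Proof.* By scaling we may take $s=1$. Fix the random choices of a method $Q$, and apply it to $f_z$. Each datum is a linear functional of $z$, selected according to the earlier data. By induction, the conditional distribution of $z$ given all the data is normal, with identity covariance on the affine subspace that the data define.

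The vector $h$ belonging to the points used is parallel to this subspace. This remains true when gradients are read, because $f_h$ has a minimum at each $x_i$. So $I(f_z)$ is conditionally normal with standard deviation at least $\sigma$, while $Q(f_z)$ is conditionally constant. Hence

$$\mathbb P\big(|I(f_z)-Q(f_z)|^2>\sigma^2u\ \text{ and }\ f_z\in B\big)\ge\big(\mathbb P(\gamma^2>u)-\alpha\big)_+ .$$

Integrating in $u$ and averaging over the random choices proves the lemma.

The next lemma says that if the procedure of Section 2 is poor for every $w$ and $V$, then some vector of integrands is spread over many directions.

**LEMMA 2.** *Let $B$ be a first-order class. Let $q\ge2$ and $n\ge1$ be integers, put $\eta=1/q$, and suppose that $0<a<(1-\eta)\delta_{(q+1)n}$. Then there are $m$ and $F\in H^m$ with $\|F\|\le1$ such that*

$$\int_{F\ne0}\frac{|F-PF|^2}{|F|}\,d\mu\ \ge\ (1-\eta)\Big(1-\frac Nn\Big)a\tag{4}$$

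*for $0\le N\le n$ and every projection $P$ of rank at most $N$, and*

$$\|c\cdot F\|_1\le a\,n^{-1/2}|c|\qquad(c\in\mathbb R^m).\tag{5}$$

*Proof.* Put $\tau=a^2/n$. Let $G=(g_1,\dots,g_m)$ list a finite subset of $B$, and let $w_0$ be the probability density proportional to $1+|G|$. Let $\mathcal K$ be the compact convex set of symmetric matrices $K$ with

$$0\preceq K\preceq\eta^{-1}\int GG^T/w_0\,d\mu .$$

For $K\in\mathcal K$ and a probability vector $\rho\in\mathbb R^m$, set $R=\operatorname{diag}\rho$ and

$$X=R^{1/2}KR^{1/2},\qquad F=(\mathrm{Id}+X/\tau)^{-1/2}R^{1/2}G,$$

$$w=\eta w_0+\frac{(1-\eta)|F|}{\max(a,\int|F|\,d\mu)},\qquad K'=\int GG^T/w\,d\mu .$$

By (a) and (b), $\|F\|\le1$. Also $\int w\,d\mu\le1$ and $K'\in\mathcal K$. By dominated convergence, $K'$ is continuous in $(K,\rho)$.

Assign to $(K,\rho)$ the set of pairs $(K',\rho')$ in which the probability vector $\rho'$ maximizes

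$$\log\det\big(\mathrm{Id}+\tau^{-1}K^{1/2}(\operatorname{diag}\rho')K^{1/2}\big).\tag{6}$$

This function is jointly continuous, and concave in $\rho'$. Kakutani's theorem gives a fixed point, at which $K'=K$ and $\rho$ maximizes (6). There

$$\int FF^T/w\,d\mu=\tau Y,\qquad Y=X(\tau\,\mathrm{Id}+X)^{-1},\qquad 0\preceq Y\preceq\mathrm{Id}.$$

Put $D=\operatorname{tr}Y$.

*Suppose that $D\ge n$ for some $G$.* We have $\|c\cdot F\|_1^2\le\|c\cdot F\|_w^2\le\tau|c|^2$, which is (5). Both $a$ and $\int|F|\,d\mu$ are at most $(\tau D)^{1/2}$, so $w\ge(1-\eta)(\tau D)^{-1/2}|F|$. The left side of (4) is therefore at least

$$\frac{1-\eta}{(\tau D)^{1/2}}\ \tau\operatorname{tr}\big((\mathrm{Id}-P)Y\big)\ \ge\ (1-\eta)\,\tau^{1/2}\,\frac{D-N}{D^{1/2}} .$$

The last expression increases with $D$, and (4) follows.

*Suppose instead that $D<n$ for every $G$.* We shall derive a contradiction. On the span of the $g_j$ in $L_w$, consider the operator $U=\sum\rho_j\,g_j\otimes g_j$. The Gram matrix of the $g_j$ is $K$. So $U$ has the same nonzero eigenvalues as $X$, and (6), as a function of the probability vector, equals $\log\det(\mathrm{Id}+U/\tau)$. Its derivative toward the $j$th vertex of the simplex is nonpositive. This says that

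$$\langle g_j,(\tau\,\mathrm{Id}+U)^{-1}g_j\rangle_w\le\operatorname{tr}U(\tau\,\mathrm{Id}+U)^{-1}=D<n .$$

Let $T_G$ be the projection onto the eigenvectors of $U$ with eigenvalues greater than $\eta\tau$. Each such eigenvalue contributes more than $1/(q+1)$ to $D$. Writing $w_G$ for $w$, we obtain

$$\operatorname{rank}T_G\le(q+1)n,\qquad\|g_j-T_Gg_j\|_{w_G}^2\le(1+\eta)a^2 .\tag{7}$$

We now pass to all of $B$. Take an ultrafilter on the finite subsets of $B$ that contains every set $\{G:G\supset G_0\}$. Along it, $w_G$ is bounded in $L^1$, and so is $T_Gf$ for each $f\in H$. They therefore have weak\* limits in $(L^\infty)^*$.

By the Yosida–Hewitt decomposition [16], each element of $(L^\infty)^*$ is the sum of an integrable function and a singular part. The first summand is given by a positive linear projection of norm one. The second vanishes on sets of $\mu$-measure arbitrarily close to $1$. Let $w$ and $Tf$ now denote the integrable parts of our limits. Then $w\ge0$, $\int w\,d\mu\le1$, and $T$ is linear.

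The images under $T_G$ of any $(q+1)n+1$ functions satisfy a linear relation with a unit vector of coefficients. These vectors converge along the ultrafilter, so $\operatorname{rank}T\le(q+1)n$.

For $f\in G$ and bounded $\varphi$, (7) gives

$$\int\big(2\varphi\,(f-T_Gf)-\varphi^2w_G\big)\,d\mu\le(1+\eta)a^2 .$$

Fix $f\in B$ and pass to the limit, with $\varphi$ supported on a set where both singular parts vanish. Then let the measure of that set tend to $1$. This yields the same inequality for $T$ and $w$, for all bounded $\varphi$.

Let $v_i$ be a basis of $V=T(H)$. Add to $(1-\eta)w$ a positive multiple of $1+\sum|v_i|$ so as to obtain a probability density $w'$. Then $V\subset L_{w'}$. Take $\varphi=(1-\eta)(f-Tf)/w'$ on an increasing sequence of sets where it is bounded, and zero elsewhere. In the limit we find

$$\|f-Tf\|_{w'}^2\le\frac{1+\eta}{1-\eta}\,a^2\le\frac{a^2}{(1-\eta)^2}\qquad(f\in B).$$

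This contradicts the hypothesis on $a$, and the lemma is proved.

**LEMMA 3.** *For a first-order class with constant $\kappa$, $\ \delta_{1500n}\le32\,\kappa^{1/2}d_n$ for all $n\ge1$.*

*Proof.* Let $0<a<\delta_{1500n}/2$. Apply Lemma 2 with $q=2$ and with $500n$ in place of $n$. By (4) with $N=0$, the number $Z=\int|F|\,d\mu$ is at least $a/2$.

Put $f=\sum\gamma_jf_j$. For any $v\in L^1$, symmetry gives

$$\mathbb E\|f-v\|_1\ge\mathbb E\|f\|_1=(2/\pi)^{1/2}Z .$$

By (5), $\|f-v\|_1$ is a Lipschitz function of $(\gamma_j)$ with constant $L=2Z(500n)^{-1/2}$. The Gaussian concentration inequality bounds the probability that it falls $u$ below its mean by $e^{-u^2/(2L^2)}$. Hence

$$\mathbb P(\|f-v\|_1\le Z/2)\le e^{-5n}.$$

By (c) and Markov's inequality, with probability at least $1/2$ we have both $\|f\|\le2\kappa^{1/2}$ and $\|f\|_1\le4Z$. Suppose that $d_n<Z/(8\kappa^{1/2})$. Then all such $f$ lie within $Z/4$ of the ball of radius $17Z/4$ in one subspace of $L^1$ of dimension at most $n$. That ball has a $Z/4$-net of at most $35^n$ points. It follows that $1/2\le35^ne^{-5n}$, which is false. So $d_n\ge a/(16\kappa^{1/2})$, and the lemma follows.

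*Proof of Theorem 2.* For the upper bound, put $j=\lfloor N/4500\rfloor$. Apply Theorem 1 with $n=1500j$ and $l=2n$, and then Lemma 3.

For the lower bound, fix $\zeta>0$ and define the smooth matrix-valued map

$$\Psi(y)=\frac{yy^T}{(|y|^2+\zeta^2)^{1/2}} .$$

Write $u=y/|y|$ and $t=|y|(|y|^2+\zeta^2)^{-1/2}$. The derivative of $\Psi$ in the direction $u$ is $t(2-t^2)uu^T$, where $t(2-t^2)\le1.1$. In a direction $v\perp u$ it is $t(uv^T+vu^T)$, which has trace zero and is orthogonal to $uu^T$. Consequently:

- $\Psi$ is $2^{1/2}$-Lipschitz;
- the pair $(\Psi,\operatorname{tr}\Psi)$ is $3^{1/2}$-Lipschitz;
- $\langle P,\Psi\rangle$ is $3$-Lipschitz for every projection $P$.

Let $F$ come from Lemma 2, with $n\ge N$, and put $M=\Psi\circ F$. Given $x_1,\dots,x_N$, let $P$ be the projection onto the span of $F(x_1),\dots,F(x_N)$. Then $|P|^2\le N$. The function

$$g=\operatorname{tr}M-\langle P,M\rangle=\frac{|F-PF|^2}{(|F|^2+\zeta^2)^{1/2}}\tag{8}$$

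is nonnegative and vanishes at each $x_i$. It differs from the integrand in (4) by at most $\zeta$, so

$$I(g)\ge(1-\eta)(1-N/n)\,a-\zeta .\tag{9}$$

Now take $q=2$, $n=2N$ and $0<a<\delta_{6N}/2$. For $z=(\Gamma,\theta)$, where $\Gamma$ is an $m\times m$ matrix and $\theta$ is a number, put

$$f_z=\langle\Gamma,M\rangle+\theta N^{-1/2}\operatorname{tr}M .\tag{10}$$

By (a) and (c), $\mathbb E\|f_z\|^2\le3\kappa$ for standard normal $z$. The vector $h=(2N)^{-1/2}(-P,N^{1/2})$ has length at most $1$, and $f_h=(2N)^{-1/2}g$. Lemma 1 therefore applies, for small $\zeta$, with

$$s=2(3\kappa)^{1/2},\qquad\alpha=\tfrac14,\qquad\sigma=(2N)^{-1/2}(a/4-\zeta).$$

Let $\zeta\to0$ and $a\to\delta_{6N}/2$. Since $0.3/(16\cdot6^{1/2})>1/140$, the theorem follows.

**COROLLARY.** *For any first-order class and any real $\alpha,\beta$, the error $e_N$ has exact order $N^{-1/2-\alpha}(\log N)^\beta$ if and only if $d_N$ has exact order $N^{-\alpha}(\log N)^\beta$. Moreover, $e_N=o(N^{-1/2})$ if and only if the image of $B$ in $L^1/V$ is relatively compact for some finite-dimensional $V$.*

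The last condition is equivalent to $d_n\to0$, so both statements follow from Theorem 2.

For a quadratic class we can arrange that the seminorm of the random integrand hardly fluctuates. This gives the best constant.

**THEOREM 3.** *For each $\epsilon\in(0,1)$ there is an integer $C$ such that (2) holds for every quadratic first-order class and all $N\ge C$. The lower bound also holds for $e'_N$ when it is defined.*

*Proof.* Let $q$ be large and $\eta=1/q$. For $N\ge q^2$, Theorem 1 with $n=\lfloor N/q^2\rfloor$ and $l=\lfloor N/q\rfloor$ gives

$$Ne_N^2\le\frac{b(q)}{1-\eta}\,\delta_{\lfloor N/q^2\rfloor}^2 .$$

This proves the upper bound.

For the lower bound, apply Lemma 2 with $n=qN$ and $0<a<(1-\eta)\delta_{q(q+1)N}$. Define $M$, $P$ and $g$ as before. Let $\mathcal E$ be the positive semidefinite operator on the space of matrices given by

$$\langle\Gamma,\mathcal E\Gamma\rangle=\|\langle\Gamma,M\rangle\|^2 .$$

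By (a) and the Lipschitz bounds above,

$$\operatorname{tr}\mathcal E=\sum_{i,j}\|M_{ij}\|^2\le2,\qquad\langle P,\mathcal EP\rangle\le9,\qquad\|\operatorname{tr}M\|\le3 .$$

Put $\beta=N^{1/2}$ and $S=(\mathrm{Id}+\beta\mathcal E)^{-1/2}$, and replace (10) by

$$f_z=\langle S\Gamma,M\rangle+\theta\beta^{-1/2}\operatorname{tr}M .$$

The squared seminorm of the first term is $\langle\Gamma,S\mathcal ES\,\Gamma\rangle$. The operator $S\mathcal ES$ has trace at most $2$ and norm at most $1/\beta$. So this random variable has mean at most $2$ and variance at most $4/\beta$. The second term has seminorm at most $3|\theta|\beta^{-1/2}$. By Chebyshev's inequality,

$$\mathbb P\big(\|f_z\|>2^{1/2}+\eta\big)\le\alpha_N,$$

where $\alpha_N$ depends only on $\eta$ and $N$, and tends to zero as $N\to\infty$.

Next, $|S^{-1}P|^2=|P|^2+\beta\langle P,\mathcal EP\rangle\le N+9\beta$. Thus

$$h=(N+10\beta)^{-1/2}\big(-S^{-1}P,\ \beta^{1/2}\big)$$

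has length at most $1$, and $f_h=(N+10\beta)^{-1/2}g$. Apply Lemma 1 and (9). Letting $\zeta\to0$ and letting $a$ tend to its upper limit, we obtain

$$e_N\ \ge\ \frac{\omega(\alpha_N)\,(1-\eta)^3\,\delta_{q(q+1)N}}{(2^{1/2}+\eta)\,(N+10N^{1/2})^{1/2}},$$

and likewise for $e_N'$. Choose first $q$ and then $C\ge q(q+1)$ sufficiently large. Since $\delta_n$ is nonincreasing, the theorem follows.

**4. Examples.** The first two examples show that the constants in Theorem 3 are the best possible.

*The constant $1$.* Let $B$ be the unit ball of $L^2(0,1)$. For any $w$ and $V$, there is an $f$ of norm $1$, supported on $\{w\le1\}$, which is orthogonal to $V$ in $L_w$. Hence $\delta_n=1$ for all $n$.

Now let $f$ take independent values $\pm1$, of unknown mean $\theta$, on $L$ equal intervals. Then $\mathbb E(I(f)-\theta)^2\le1/L$. The minimax mean square error for estimating $\theta$ from $N$ such signs is $(1+N^{1/2})^{-2}$ by [17]. Letting $L\to\infty$ gives $e_N\ge(1+N^{1/2})^{-1}$, the value found by Mathé [18]. So $N^{1/2}e_N\to1$.

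*The constant $2^{-1/2}$.* Let $\mu$ be the standard normal distribution on $\mathbb R^k$. Let $H$ consist of the smooth Lipschitz functions, with $\|f\|^2=\int|\nabla f|^2d\mu$. If $f=\sum f_j$ is the expansion by Hermite degree, then $\|f\|^2=\sum j\int f_j^2\,d\mu$.

For $N\ge2$, draw $N$ independent points from $\mu$, subtract their average, and multiply by $(N/(N-1))^{1/2}$. The new points have distribution $\mu$ and mutual correlation $t=-1/(N-1)$. The average of $f$ over them is unbiased, with variance

$$\frac1N\sum_{j\ge1}\big(1+(N-1)t^j\big)\int f_j^2\,d\mu\ \le\ \frac1{N-1}\sum_{j\ge2}\int f_j^2\,d\mu\ \le\ \frac{\|f\|^2}{2(N-1)} .$$

Thus $e_N^2\le1/(2(N-1))$ for every $k$.

To estimate $\delta_n$ for $n<k$, fix $w$ and $V$. We may assume that all linear functions belong to $L_w$, since otherwise the supremum in (3) is infinite. The vectors $c$ for which $c\cdot x$ is orthogonal to $V$ form a space of dimension $d\ge k-n$. If $P$ is the projection onto it, then

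$$\int|Px|^2/w\,d\mu\ge\Big(\int|Px|\,d\mu\Big)^2\ge d-1,$$

because $|Px|$ has variance at most $1$. So some unit vector $c$ in this space has $\|c\cdot x\|_w^2\ge1-1/d$, and $\delta_n^2\ge1-1/(k-n)$. Taking $k$ much larger than $CN$, we see that $2^{-1/2}$ cannot be increased in (2).

*The cube.* Haber's rule with congruent subcubes needs $2^k$ points before it can begin to subdivide. We determine what is attainable for every $N$. With logarithms to base $2$, put

$$\Lambda(N,k)=\begin{cases}1,&N\le k,\\[2pt] \Big(\dfrac{\log N}{\log(1+k/\log N)}\Big)^{1/2},&k<N<2^k,\\[8pt] k^{1/2}N^{1/k},&N\ge2^k.\end{cases}$$

**THEOREM 4.** *Let $\mu$ be Lebesgue measure on $(0,1)^k$, let $r\ge1$ be an integer, and let $H=C^r([0,1]^k)$ with $\|f\|^2=\sum_{1\le|\alpha|\le r}\int(D^\alpha f)^2$. There are positive constants $c_r,C_r$, depending only on $r$, such that for all $N$ and $k$*

$$c_r\,N^{-1/2}\Lambda(N,k)^{-r}\le e_N'\le e_N\le C_r\,N^{-1/2}\Lambda(N,k)^{-r}.$$

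*Proof.* Let $\lambda_n$ be the $n$th smallest of the numbers $(1+|\xi|^2)^{1/2}$, $\xi\in\mathbb Z^k$. Kühn, Mayer and Ullrich [19] proved that $\lambda_n/\Lambda(n,k)$ lies between positive absolute constants. In particular, $\lambda_{2n}/\lambda_n$ is bounded by an absolute constant.

For the lower bound, take the $2N$ shortest vectors $\xi$. Let $F$ have the components $(2N)^{-1/2}\cos2\pi\xi\cdot x$ and $(2N)^{-1/2}\sin2\pi\xi\cdot x$. Then $|F|=1$ and $\int FF^T\preceq\mathrm{Id}/(2N)$. Use (10) with $M=FF^T$. With $P$ as before, the function $g=|F-PF|^2$ has integral at least $1/2$.

The entries of $M$ are trigonometric polynomials with frequencies of length at most $2\lambda_{2N}$, and $\sum\int M_{ij}^2=1$. Since $\operatorname{tr}M$ is constant, $\mathbb E\|f_z\|^2\le C_r\lambda_{2N}^{2r}$. Lemma 1, with the vector $h$ used for Theorem 2, gives the lower bound.

For the upper bound, expand $f=\sum c_\xi L_\xi$ in products of orthonormal Legendre polynomials, $\xi\in\mathbb Z_+^k$. In one variable the derivatives $L_m^{(j)}$, $m\ge j$, are orthogonal for the weight $(x(1-x))^j\le1$. Their squared norms are $(m+j)!/(m-j)!\ge m^{2j}/j!$. Hence, first for polynomials and then by approximation,

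$$\sum_{\xi\ge\beta}\xi^{2\beta}c_\xi^2\le r!\int(D^\beta f)^2\qquad(|\beta|\le r).$$

Expand $|\xi|^{2r}$ into terms $(r!/\alpha!)\xi^{2\alpha}$ with $|\alpha|=r$. For a nonzero term put $\beta=\min(\alpha,\xi)$, coordinatewise. Then $\xi^{2\alpha}\le r^{2r}\xi^{2\beta}$. Moreover $\beta$ has the same support as $\alpha$, so each $\beta$ arises at most $2^r$ times. Therefore

$$\sum_\xi|\xi|^{2r}c_\xi^2\le C_r\|f\|^2 .$$

Take $w=1$, and let $V$ be spanned by the constant and the $L_\xi$ with $1+|\xi|^2<\lambda_n^2$. This gives $\delta_n\le C_r\lambda_n^{-r}$. Theorem 1, with $n=\lfloor N/3\rfloor$ and $l=2n$, proves the bound for $N\ge3$. For $N\le2$ simple Monte-Carlo suffices.

For $r=1$ and $N=m^k$ with $m\ge2$, Haber's rule has error $12^{-1/2}N^{-1/2-1/k}$ on a coordinate function. By Poincaré's inequality its error on $B$ is at most $\pi^{-1}N^{-1/2-1/k}$. It thus exceeds the optimum by a factor of exact order $k^{1/2}$.

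**5. Discussion.** Formula (8) shows where the exponent $1/2$ comes from. Any $N$ evaluations meet only $N$ directions of the vector $F$, and the projection that removes these directions has length at most $N^{1/2}$. Property (a) ensures that the matrix $M$, which records all the directions at once, costs only a constant factor more than $F$.

The exponent to which $1/2$ is added is that of approximation in the mean. It need not be the exponent of nonrandom quadrature. On the cube with $p=2$ and $k\ge2$, nonrandom rules do not converge uniformly on $B$ at all.

Some restriction on the class is necessary. For $1<p<2$ on an interval, $d_N$ has order $N^{-1}$, while $e_N$ is at least of order $N^{-2+1/p}$ (see [3]). So the upper bound in (1) fails.

For the second-order seminorm $(\int|\nabla^2f|^2)^{1/2}$ on the $k$-cube, the affine functions make $d_n$ infinite for $n\le k$. Yet a random point and its reflection in the center integrate these functions exactly, and Poincaré's inequality then shows that $e_2$ is finite. So the lower bound fails. For $p=\infty$ our constants are infinite, and we make no assertion.

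We have counted only evaluations of the integrand. The procedure presupposes that $w$ and $V$ have been found, that the functions in $V$ can be integrated, and that the required points can be drawn. This preparation depends on the class and the measure but not on the particular integrand. We have not estimated its cost.

**6. Conclusion.** For first-order Sobolev classes with $2\le p<\infty$, the least Monte-Carlo error is $N^{-1/2}$ times a width in $L^1$, up to factors depending only on $p$ and an absolute constant factor in the index. A fixed linear routine, made of control variates and importance sampling, achieves this. When $p=2$ and $N$ is large, adaptation, nonlinearity and free gradients together can asymptotically do no more than halve the mean square error $\delta_n^2/N$, where $n$ is a large multiple of $N$.

1. S. HABER, "A modified Monte-Carlo quadrature," *Math. Comp.*, v. 20, 1966, pp. 361–368.

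2. N. S. BAKHVALOV, "On the approximate calculation of multiple integrals," 1959; English transl., *J. Complexity*, v. 31, 2015, pp. 502–516.

3. E. NOVAK, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math., v. 1349, Springer, Berlin, 1988.

4. J. CREUTZIG, S. DEREICH, T. MÜLLER-GRONBACH & K. RITTER, "Infinite-dimensional quadrature and approximation of distributions," *Found. Comput. Math.*, v. 9, 2009, pp. 391–429.

5. D. KRIEG, "Optimal Monte Carlo methods for $L^2$-approximation," *Constr. Approx.*, v. 49, 2019, pp. 385–403.

6. A. HINRICHS, "Optimal importance sampling for the approximation of integrals," *J. Complexity*, v. 26, 2010, pp. 125–134.

7. M. ULLRICH, "A Monte Carlo method for integration of multivariate smooth functions," *SIAM J. Numer. Anal.*, v. 55, 2017, pp. 1188–1200.

8. S. HEINRICH, "Lower bounds for the complexity of Monte Carlo function approximation," *J. Complexity*, v. 8, 1992, pp. 277–300.

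9. M. S. PINSKER, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems Inform. Transmission*, v. 16, 1980, pp. 120–133.

10. J. VYBÍRAL, "A variant of Schur's product theorem and its applications," *Adv. Math.*, v. 368, 2020, 107140.

11. A. HINRICHS, D. KRIEG, E. NOVAK & J. VYBÍRAL, "Lower bounds for the error of quadrature formulas for Hilbert spaces," arXiv:2004.00274.

12. D. R. LEWIS, "Finite dimensional subspaces of $L_p$," *Studia Math.*, v. 63, 1978, pp. 207–212.

13. J. KIEFER & J. WOLFOWITZ, "The equivalence of two extremum problems," *Canad. J. Math.*, v. 12, 1960, pp. 363–366.

14. B. MAUREY, *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*, Astérisque, v. 11, 1974.

15. M. DOLBEAULT & M. A. CHKIFA, "Randomized least-squares with minimal oversampling and interpolation in general spaces," arXiv:2306.07435.

16. K. YOSIDA & E. HEWITT, "Finitely additive measures," *Trans. Amer. Math. Soc.*, v. 72, 1952, pp. 46–66.

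17. J. L. HODGES & E. L. LEHMANN, "Some problems in minimax point estimation," *Ann. Math. Statist.*, v. 21, 1950, pp. 182–197.

18. P. MATHÉ, "The optimal error of Monte Carlo integration," *J. Complexity*, v. 11, 1995, pp. 394–415.

19. T. KÜHN, S. MAYER & T. ULLRICH, "Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings," *SIAM J. Numer. Anal.*, v. 54, 2016, pp. 3625–3647.
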